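# Optimal Error Profiles for Gaussian Copula Correlation Estimation with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the correlation matrix of a $p$-dimensional Gaussian copula from $n$ samples whose entries are each missing with probability $\delta$. Wang, Fazayeli, Chatterjee and Banerjee bounded the largest entrywise error by $O(\frac{1}{1-\delta}\sqrt{\log p/n})$. Under the same assumptions, we construct a rank-based estimator that keeps this rate and whose $k$-th largest error, in every row and for every $k$, is
$$O\left(\Big(\frac{\log p}{kn(1-\delta)^2}\Big)^{1/4}+\sqrt{\frac{\log p}{n(1-\delta)}}\right).$$
Thus the factor $1/(1-\delta)$ improves to $1/\sqrt{1-\delta}$ on all but $n/\log p$ entries of each row, with no sparsity, rank or eigenvalue condition. More precisely, we determine the minimax rate for the average of the largest $\alpha$-fraction of the errors, up to universal constants, for all $n$, $p$, $\delta$ and $\alpha$. One estimator is optimal for all $\alpha$ at once. The resulting entrywise $\ell_r$ rates have a transition at $r=4$. The estimator does not run in polynomial time.

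## 1 Introduction

Rank correlations allow Gaussian methods for graphical models to be used when the marginal distributions are unknown [8, 17]. When values are missing, the usual approach estimates each correlation from the samples that contain both variables [7]. Wang et al. [16] combined these ideas in their DoPinG estimators. With $q=1-\delta$, their main theorems bound the largest entrywise error by $O(\sqrt{\log p/(nq^2)})$. The effective sample size is $nq^2$, the expected number of times that a pair is observed.

Related work treats bandable and sparse covariance matrices [4], small effective rank [9], and the largest entrywise error under dependent missingness [13]. A second line of work shares information between pairs. Low-rank second-moment matrices can be recovered from very sparse samples [5, 19], and a bounded factorization norm can replace low rank in matrix completion [14]. The closest recent result is [12]. It gives matching upper and lower bounds for recovering a cosine similarity matrix from randomly erased vectors, and shows that projection onto the correlation matrices benefits from having many vectors. We therefore claim no novelty for the gain in mean squared error.

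However, the largest error and the mean squared error do not determine how many entries must be estimated poorly. In this paper, we answer that question at every scale. For the average of the largest $\alpha p^2$ errors, put $k=\alpha p$ and $L=\log(e/\alpha)$. We prove that the minimax rate is the following, truncated at 1.

| Range | Minimax rate |
|---|---|
| $kL\le nq^2$ | $\sqrt{L/(nq^2)}$ |
| $nq^2\le kL\le n$ | $\big(L/(knq^2)\big)^{1/4}$ |
| $kL\ge n$ | $\sqrt{L/(nq)}$ |

The rate of [16] is the endpoint $\alpha=p^{-2}$. Between the endpoints, these rates can be polynomially smaller than any bound implied by the optimal largest and mean squared errors.

The estimator first tests which signed averages of $k$ variables nearly coincide. It then fits each row using a small set of representative averages. The fitting step is a minimum distance method in the tradition of Yatracos [18]. Preliminary distance tests, and nets controlled by Sudakov's inequality, appear in the work of Lugosi and Mendelson [10, 11]. The underlying compressibility of inner products is studied in [1]. The main technical step here is a distance test that works under sparse observation and has no logarithmic loss.

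Section 2 defines the estimator. Section 3 proves the upper and lower bounds. Section 4 compares the rates with earlier guarantees, and Section 5 concludes.

## 2 Gaussian Copula Correlation Estimation with Missing Values

Let $p\ge2$, and let $\mathcal C_p$ be the set of positive semi-definite $p\times p$ matrices with unit diagonal. The samples $x_1,\dots,x_n$ are independent copies of a vector $X$ such that
$$Z=(f_1(X_1),\dots,f_p(X_p))\sim N(0,\Sigma),$$
where $\Sigma\in\mathcal C_p$ and the strictly increasing functions $f_j$ are unknown. We observe $x_{ij}$ when $b_{ij}=1$. The $b_{ij}$ are independent Bernoulli($q$) variables, independent of the samples, with $q=1-\delta\in(0,1]$. We take $q$ as known for now and remove this assumption after Theorem 1. The letters $c,C$ denote positive universal constants that may change from line to line.

For $x\in\mathbb R^d$ and $0<\alpha\le1$, define the norm
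$$\|x\|_{[\alpha]}=\max\Big\{\langle u,x\rangle:\|u\|_1\le1,\ \|u\|_\infty\le\tfrac1{\alpha d}\Big\}=\min_{z\ge0}\Big\{z+\frac1{\alpha d}\sum_l(|x_l|-z)_+\Big\}.\tag{1}$$
The two expressions agree by linear programming duality. When $\alpha d$ is an integer, this is the average of the $\alpha d$ largest $|x_l|$. It is nonincreasing in $\alpha$ and equals $\|x\|_\infty$ when $\alpha d\le1$. A matrix $D$ is treated as a vector with $d=p^2$, and its $j$-th row $D_j$ as a vector with $d=p$.

Fix a failure probability $\eta\in(0,1/2]$. With $L=\log\frac e{\alpha\eta}$, the target rate is
$$\varepsilon(\alpha,\eta)=\min\left\{1,\ \sqrt{\frac L{nq^2}},\ \max\left[\Big(\frac L{\alpha pnq^2}\Big)^{1/4},\sqrt{\frac L{nq}}\right]\right\}.\tag{2}$$
We write $\varepsilon(\alpha)$ for the same expression with $L=\log(e/\alpha)$. To control rows and the whole matrix together, we use the norm
$$N_\alpha(D)=\big\|\big(\|D_1\|_{[\alpha]},\dots,\|D_p\|_{[\alpha]}\big)\big\|_{[\alpha\eta]}.$$
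Finally, let $h(x)=\max(-1,\min(x,1))$ and $\varphi(x)=xh(x)=\min(x^2,|x|)$. Scalar functions act on matrices entrywise.

### 2.1 Quadrant correlations with missing values

If $n<3$, the rate (2) is bounded below by a constant and we output the identity. Otherwise, take three disjoint sets of samples $I_0,I_1,I_2$, each of size $m=\lfloor n/3\rfloor$.

Let $\hat x_j$ be the lower median of the values of variable $j$ observed in $I_0$, or $-\infty$ if there are none. For $i\in I_1\cup I_2$, put $s_{ij}=1$ if $x_{ij}>\hat x_j$ and $s_{ij}=-1$ otherwise. This sign is available whenever $b_{ij}=1$. Define $Y_{jj}=1$ and
$$Y_{jl}=\frac1{mq^2}\sum_{i\in I_2}b_{ij}b_{il}s_{ij}s_{il},\qquad j\ne l.\tag{3}$$
This is Blomqvist's quadrant correlation [2] with the inverse probability weights of [9].

### 2.2 Matching averages of variables

Let $q'=1-\sqrt{1-q}\in[q/2,q]$. For each cell in $I_1$, independently draw $(b'_{il},b''_{il})$ from the law of two independent Bernoulli($q'$) variables conditioned on their maximum being $b_{il}$. Unconditionally, $b'$ and $b''$ are independent Bernoulli($q'$) masks. Both select only observed cells.

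Given $\alpha$, set
$$k=\alpha p,\qquad t=\max\left\{\Big(\frac L{kmq'^2}\Big)^{1/4},\sqrt{\frac L{mq'}}\right\},\qquad \nu=t^2kq'.\tag{4}$$
Suppose that $k$ is an integer and $t\le1$. Let $\mathcal U$ be the set of vectors in $\{0,\pm1/k\}^p$ with exactly $k$ nonzero entries. Then
$$\|x\|_{[\alpha]}=\max_{u\in\mathcal U}\langle u,x\rangle,\qquad|\mathcal U|\le(2e/\alpha)^k\le e^{kL},\qquad m\varphi(\nu)\ge kL.\tag{5}$$

For $u,v\in\mathcal U$ and $w=(u-v)/2$, compute
$$R_i=tk\sum_lb'_{il}w_ls_{il},\qquad R_i'=tk\sum_lb''_{il}w_ls_{il},\qquad F(u,v)=\sum_{i\in I_1}R_i\,h(R_i').$$
We say that $u$ and $v$ *match* if $F(u,v)\le28\,m\varphi(\nu)$. Every vector matches itself. Let $\mathcal U^*$ be a smallest subset of $\mathcal U$ that contains a match for every $u\in\mathcal U$, and let $u^*\in\mathcal U^*$ denote a chosen match of $u$. The *pooled estimate* $\hat T$ has rows
$$\hat T_j\in\operatorname*{argmin}_{y\in[-1,1]^p}\ \max_{u\in\mathcal U}\big|\langle y,u\rangle-\langle Y_j,u^*\rangle\big|.\tag{6}$$

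### 2.3 Combining the scales

Let $\mathcal A=\{2^a/p:a\in\mathbb Z\}\cap(\frac1{2p^2},1]$. The estimator $\hat S$ is obtained in three steps.

1. For each $\alpha\in\mathcal A$, let $T^{(\alpha)}$ be the pooled estimate if $kL>nq^2$ and $t\le1$. Otherwise let $T^{(\alpha)}=h(Y)$.
2. Put $S^{(\alpha)}=\sin(\frac\pi2T^{(\alpha)})$.
3. Output
$$\hat S\in\operatorname*{argmin}_{M\in\mathcal C_p}\ \max_{\alpha\in\mathcal A}\frac{N_\alpha(M-S^{(\alpha)})}{\varepsilon(\alpha,\eta)}.\tag{7}$$

In step 1, the two conditions give $1\ge t^4\ge L/(knq^2)>k^{-2}$. Hence $k>1$, so $k$ is an integer, as Section 2.2 requires.

## 3 Theoretical Analysis

Write $\|V\|_{\psi_2}=\inf\{\sigma>0:\mathbb Ee^{V^2/\sigma^2}\le2\}$. Besides the Hoeffding and Chernoff bounds, we use three standard facts [15].

- If $\mathbb P(|V|>z)\le2e^{-z^2/\sigma^2}$ for all $z>0$, then $\|V\|_{\psi_2}\le C\sigma$.
- *Bernstein's inequality.* A sum $V$ of independent centered terms, each bounded by $M$ and with total variance at most $v$, satisfies $\mathbb P(|V|>z)\le2\exp(-\frac{z^2}{2v+2Mz/3})$. In particular, $\mathbb P(|V|>\sqrt{2vx}+Mx)\le2e^{-x}$.
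- *Sudakov's inequality.* If $g_1,\dots,g_K$ are centered and jointly Gaussian, with pairwise $L_2$ distances at least $t$, then $t\sqrt{\log K}\le C\,\mathbb E\max_ag_a$.

We begin with a lemma that turns bounds on single entries into bounds on the norms. It requires no independence.

**Lemma 3.1**

(a) *For every matrix $D$, $\|D\|_{[\alpha]}\le2N_\alpha(D)$.*

(b) *If every coordinate of $x$ has $\psi_2$ norm at most $\sigma$, then $\mathbb E\exp(\|x\|_{[\alpha]}^2/\sigma^2)\le2/\alpha$.*

(c) *If every entry of $D$ has $\psi_2$ norm at most $\sigma$, then $\mathbb P(N_\alpha(D)>2\sigma\sqrt L)\le2e^{-2L}$.*

*Proof:* Let $\rho_j=\|D_j\|_{[\alpha]}$, and let $z_j\le\rho_j$ attain the minimum in (1) for row $j$. For $z\ge0$ we have $(|D_{jl}|-z)_+\le(|D_{jl}|-z_j)_++(\rho_j-z)_+$. Therefore
$$\|D\|_{[\alpha]}\le\frac1p\sum_j\rho_j+z+\frac1{\alpha p}\sum_j(\rho_j-z)_+.$$
Minimizing over $z$ gives $\|\rho\|_{[1]}+\|\rho\|_{[\alpha]}\le2N_\alpha(D)$, which proves (a).

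The norm $\|x\|_{[\alpha]}$ is a convex combination of the $|x_l|$ with weights at most $1/(\alpha d)$. Jensen's inequality gives
$$\exp(\|x\|_{[\alpha]}^2/\sigma^2)\le\frac1{\alpha d}\sum_l\exp(x_l^2/\sigma^2),$$
which proves (b). Applying this twice gives $\mathbb E\exp(N_\alpha(D)^2/\sigma^2)\le2/(\alpha^2\eta)\le2e^{2L}$. Markov's inequality proves (c). ∎

### 3.1 Quadrant Correlations with Missing Values

Conditionally on the data in $I_0$, the vectors $s_i\in\{\pm1\}^p$ are independent and identically distributed. Let $T$ be their conditional second-moment matrix.

**Lemma 3.2** *Every entry of $\sin(\frac\pi2T)-\Sigma$ has $\psi_2$ norm at most $C/\sqrt{mq}$.*

*Proof:* Let $d_j=\Phi(f_j(\hat x_j))-1/2$, where $\Phi$ is the standard normal distribution function, with $d_j=-1/2$ if $\hat x_j=-\infty$. Given that variable $j$ is observed $K$ times in $I_0$, Hoeffding's inequality gives $\mathbb P(|d_j|>z\mid K)\le2e^{-2Kz^2}$. Averaging over $K\sim\mathrm{Bin}(m,q)$ yields, for $z\le1/2$,
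$$\mathbb P(|d_j|>z)\le2\exp\big(-mq(1-e^{-2z^2})\big)\le2e^{-mqz^2}.$$
Since $|d_j|\le1/2$, we obtain $\|d_j\|_{\psi_2}\le C/\sqrt{mq}$.

The sign $s_{ij}$ differs from $\operatorname{sign}f_j(x_{ij})$ with conditional probability $|d_j|$. Sheppard's formula states that $\mathbb E\operatorname{sign}(Z_jZ_l)=\frac2\pi\arcsin\Sigma_{jl}$. Hence $|T_{jl}-\frac2\pi\arcsin\Sigma_{jl}|\le2|d_j|+2|d_l|$. The claim follows because the sine is Lipschitz. ∎

Until Theorem 1, we condition on $I_0$. The analysis uses two unobserved matrices with unit diagonal and off-diagonal entries
$$\bar Y_{jl}=\frac1{mq}\sum_{i\in I_2}b_{ij}s_{ij}s_{il},\qquad G_{jl}=\frac1m\sum_{i\in I_1}s_{ij}s_{il}.$$
An off-diagonal entry of $Y-T$, $\bar Y-T$ or $G-T$ is an average of $m$ independent centered terms. These are bounded by $2/\beta$ and have variance at most $1/\beta$, where $\beta=q^2$, $q$ or $1$, respectively. Bernstein's inequality gives the tail bound $2e^{-m\beta z^2/6}$ for $z\le3$. Thus
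$$\big\||Y_{jl}-T_{jl}|\wedge3\big\|_{\psi_2}\le\frac C{\sqrt{mq^2}},\qquad\big\||\bar Y_{jl}-T_{jl}|\wedge3\big\|_{\psi_2}+\|G_{jl}-T_{jl}\|_{\psi_2}\le\frac C{\sqrt{mq}}.\tag{8}$$

### 3.2 The Matching Test

The next lemma controls both tails of one term of $F(u,v)$, for any mean and variance.

**Lemma 3.3** *Let $R,R'$ be independent and identically distributed with mean $\mu$ and variance at most $\nu$. Suppose that $\mathbb Ee^{\lambda(R-\mu)}\le e^{\lambda^2\nu}$ for $|\lambda|\le1$. Then*
$$\log\mathbb Ee^{Rh(R')/4}\le\varphi(\mu)+\varphi(\nu),\qquad\log\mathbb Ee^{-Rh(R')/4}\le-\frac{\varphi(\mu)}{25}+417\varphi(\nu).$$

*Proof:* Changing the signs of both variables, we may assume $\mu\ge0$. Put $H=h(R')$ and $U_\pm=\pm\mu H/4+\nu H^2/16$. Integrating over $R$ gives $\mathbb Ee^{\pm RH/4}\le\mathbb Ee^{U_\pm}$. Since $|h(x)|\le|x|$ and $|h(x)-x|\le x^2/4$,
$$\mathbb EH^2\le\mu^2+\nu,\qquad|\mathbb EH-\mu|\le(\mu^2+\nu)/4.\tag{9}$$
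We also use $e^x\le1+x+x^2$ for $|x|\le1$.

Let $y=\max(\mu,\nu)$, so that $|U_\pm|\le5y/16$. If $y\ge1$, then $\log\mathbb Ee^{U_\pm}\le y$. If $y<1$, then (9) gives $\mathbb EU_\pm\le y^2/2$, and hence $\log\mathbb Ee^{U_\pm}\le y^2$. In both cases,
$$\log\mathbb Ee^{U_\pm}\le\varphi(\mu)+\varphi(\nu).$$
This proves the first claim. It also proves the second when $\mu\le20\nu$, because then $\varphi(\mu)\le400\varphi(\nu)$.

Now suppose that $\nu<\mu/20$. If $\mu\le2$, then (9) gives $\mathbb EH\ge0.48\mu$ and $\mathbb EH^2\le3\mu$, so $\mathbb EU_-\le-0.11\mu^2$. Also $|U_-|\le0.26\mu\le1$. Therefore
$$\log\mathbb Ee^{U_-}\le-0.11\mu^2+0.07\mu^2\le-\varphi(\mu)/25.$$

If $\mu>2$, put $\zeta=(\mu-R')_+$. Checking the cases $R'\le0$, $0<R'<1$ and $R'\ge1$ shows that $\mu H\ge\mu-2\zeta$. Moreover, $\mathbb Ee^{\zeta/2}\le(\mathbb Ee^\zeta)^{1/2}\le(2e^\nu)^{1/2}$. Hence
$$\log\mathbb Ee^{U_-}\le-\frac\mu4+\frac{\log2}2+\frac{9\nu}{16}\le-\frac\mu{25}.\qquad∎$$

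**Lemma 3.4** *Suppose that $k$ is an integer and $t\le1$. There is an event $\mathcal G$, determined by the samples and masks in $I_1$ and of probability at least $1-2e^{-2L}$, on which*
$$\max_{u\in\mathcal U}\frac1m\sum_{i\in I_1}|\langle s_i,u-u^*\rangle|\le Ct,\qquad\log|\mathcal U^*|\le\frac{CL}{t^2}.\tag{10}$$

*Proof:* Condition on $(s_i)_{i\in I_1}$ and fix $u,v\in\mathcal U$. The vector $w=(u-v)/2$ satisfies $\|w\|_\infty\le1/k$ and $\|w\|_2^2\le1/k$. The centered summands of $R_i$ are therefore bounded by $t\le1$ and have total variance at most $\nu$. By $e^x\le1+x+x^2$, the pair $R_i,R_i'$ satisfies the assumptions of Lemma 3.3. Its mean is $\nu z_i$, where $z_i=\langle w,s_i\rangle/t$.

These pairs are independent over $i$. Apply the exponential Markov inequality to $\pm F(u,v)/4$ with deviation $4kL\le4m\varphi(\nu)$. Then take a union bound over the at most $e^{2kL}$ pairs $(u,v)$. With probability at least $1-2e^{-2kL}$, every pair satisfies
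$$\frac1{25}\sum_i\varphi(\nu z_i)-421m\varphi(\nu)\le\frac{F(u,v)}4\le\sum_i\varphi(\nu z_i)+5m\varphi(\nu).$$
Call this event $\mathcal G$. For every real $z$,
$$(|z|-1)\varphi(\nu)\le\varphi(\nu z)\le(1+z^2)\varphi(\nu).$$
On $\mathcal G$, a matching pair therefore has $m^{-1}\sum_i|z_i|\le1+25\cdot428$, which proves the first part of (10). Conversely, every pair with $m^{-1}\sum_iz_i^2\le1$ matches.

Give $\mathcal U$ the pseudometric $d(u,v)^2=m^{-1}\sum_{i\in I_1}\langle s_i,u-v\rangle^2$. Let $\mathcal P$ be a maximal subset whose pairwise distances exceed $t$. Every $u$ is within distance $t$ of a member of $\mathcal P$, and on $\mathcal G$ it matches that member. Thus $|\mathcal U^*|\le|\mathcal P|$.

Let $\Gamma=m^{-1/2}\sum_{i\in I_1}g_is_i$, with independent standard normal $g_i$. The Gaussian process $\langle\Gamma,u\rangle$ has $L_2$ distance $d$, and each coordinate of $\Gamma$ is standard normal. Sudakov's inequality, (5) and Lemma 3.1(b) give
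$$t\sqrt{\log|\mathcal P|}\le C\,\mathbb E\|\Gamma\|_{[\alpha]}\le C\sqrt L.\qquad∎$$

### 3.3 Upper Bound

**Lemma 3.5** *Suppose that $k$ is an integer and $t\le1$. With probability at least $1-4e^{-2L}$, the pooled estimate satisfies $N_\alpha(\hat T-T)\le Ct$.*

*Proof:* Fix $j$ and let $n_j=\sum_{i\in I_2}b_{ij}$. Condition on everything except the indicators $b_{il}$ with $i\in I_2$ and $l\ne j$. This fixes $\mathcal U^*$. Suppose that $\mathcal G$ holds and $n_j\le2mq$. For $u\in\mathcal U^*$,
$$\langle Y_j-\bar Y_j,u\rangle=\frac1{mq^2}\sum_{i\in I_2}\sum_{l\ne j}b_{ij}s_{ij}s_{il}u_l\,(b_{il}-q).$$
The terms are independent and centered. They are bounded by $M=1/(kmq^2)\le t^4/L$, and their total variance is at most $2M$. Apply Bernstein's inequality with $x=\log(2|\mathcal U^*|)+L/t^2$. By (10), $Mx\le Ct^2$. A union bound shows that, except with conditional probability $e^{-L/t^2}$,
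$$\max_{u\in\mathcal U^*}|\langle Y_j-\bar Y_j,u\rangle|\le Ct.\tag{11}$$

Let $\mathcal B_j$ be the event that $\mathcal G$ holds and either $n_j>2mq$ or (11) fails. Chernoff's bound and $mq\ge L/t^2$ give
$$\mathbb P(\mathcal B_j)\le e^{-mq/3}+e^{-L/t^2}\le2e^{-L/(3t^2)}.$$
Consequently $\|\mathbf 1_{\mathcal B_j}\|_{\psi_2}\le Ct/\sqrt L$. By (8), the matrix $V$ with entries
$$V_{jl}=|G_{jl}-T_{jl}|+\big(|\bar Y_{jl}-T_{jl}|\wedge3\big)+\mathbf 1_{\mathcal B_j}$$
also satisfies $\|V_{jl}\|_{\psi_2}\le Ct/\sqrt L$.

For any $u\in\mathcal U$, write
$$\langle T_j,u\rangle-\langle Y_j,u^*\rangle=\langle G_j,u-u^*\rangle+\langle T_j-G_j,u-u^*\rangle+\langle T_j-\bar Y_j,u^*\rangle+\langle\bar Y_j-Y_j,u^*\rangle.$$
We bound the four terms on $\mathcal G\setminus\mathcal B_j$. The first equals $m^{-1}\sum_{i\in I_1}s_{ij}\langle s_i,u-u^*\rangle$, so its absolute value is at most $Ct$ by (10). The fourth is bounded by (11). Since $n_j\le2mq$ implies $|\bar Y_{jl}-T_{jl}|\le3$, the two middle terms contribute at most $3\|V_j\|_{[\alpha]}$.

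The row $T_j$ is feasible in (6). By (5) and the triangle inequality,
$$\|\hat T_j-T_j\|_{[\alpha]}\le2\max_{u\in\mathcal U}|\langle T_j,u\rangle-\langle Y_j,u^*\rangle|\le Ct+6\|V_j\|_{[\alpha]}.$$
The outer inequality also holds on $\mathcal B_j$, where the left side is at most 2 and $\|V_j\|_{[\alpha]}\ge1$. Thus $N_\alpha(\hat T-T)\le Ct+6N_\alpha(V)$ on $\mathcal G$. Lemma 3.1(c) completes the proof. ∎

We can now prove the main result.

**Theorem 1** *For all $n\ge1$, $p\ge2$, $q\in(0,1]$, $\eta\in(0,1/2]$, $\Sigma\in\mathcal C_p$ and strictly increasing $f_1,\dots,f_p$, with probability at least $1-\eta$,*
$$\|\hat S-\Sigma\|_{[\alpha]}\le C\varepsilon(\alpha,\eta)\qquad\text{for all }\alpha\in[p^{-2},1].\tag{12}$$
*If $\eta\le1/p$, then on the same event and for the same $\alpha$,*
$$\max_j\|\hat S_j-\Sigma_j\|_{[\alpha]}\le C\varepsilon(\alpha,\eta).\tag{13}$$

*Proof:* Fix $\alpha\in\mathcal A$ and write $\varepsilon=\varepsilon(\alpha,\eta)$. We claim that $N_\alpha(T^{(\alpha)}-T)\le C\varepsilon$ with probability at least $1-4e^{-2L}$. This norm is always at most 2.

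If $kL\le nq^2$, then $\varepsilon=\min\{1,\sqrt{L/(nq^2)}\}$ and $T^{(\alpha)}=h(Y)$. Since $|h(Y_{jl})-T_{jl}|\le|Y_{jl}-T_{jl}|\wedge2$, the claim follows from (8) and Lemma 3.1(c). If $kL>nq^2$, then $\varepsilon\ge c\min(1,t)$. The claim is then trivial for $t>1$, and it is Lemma 3.5 for $t\le1$.

Now remove the conditioning on $I_0$. Lemmas 3.2 and 3.1(c) give
$$N_\alpha\big(\sin(\tfrac\pi2T)-\Sigma\big)\le C\min\{1,\sqrt{L/(nq)}\}\le C\varepsilon$$
except with probability $2e^{-2L}$. Therefore $N_\alpha(S^{(\alpha)}-\Sigma)\le C\varepsilon(\alpha,\eta)$ for all $\alpha\in\mathcal A$, except with probability at most
$$\sum_{\alpha\in\mathcal A}6(\alpha\eta/e)^2\le8\eta^2/e^2\le\eta.$$
Since $\Sigma$ is feasible in (7), on this event $N_\alpha(\hat S-\Sigma)\le C\varepsilon(\alpha,\eta)$ for all $\alpha\in\mathcal A$.

For any $\alpha\in[p^{-2},1]$, choose $\alpha'\in\mathcal A$ with $\alpha/2<\alpha'\le\alpha$. Then $N_\alpha\le N_{\alpha'}$ and $\varepsilon(\alpha',\eta)\le2\varepsilon(\alpha,\eta)$, so the bound extends to $\alpha$. Lemma 3.1(a) gives (12). When $\eta\le1/p$, the outer norm in $N_\alpha$ is the maximum, which gives (13). ∎

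Taking $\alpha=p^{-2}$ and $\eta=p^{-a}$ with $a\ge1$ recovers the bound of [16], up to its numerical constant:
$$\|\hat S-\Sigma\|_\infty\le\frac C{1-\delta}\sqrt{\frac{(a+2)\log p}n}.\tag{14}$$
On the same event, (13) with $\alpha=k/p$ gives the bound stated in the abstract.

**Unknown missing probability.** Let $O$ be the number of observed cells, and output the identity if $O=0$. Otherwise put $q_0=O/(2np)$, draw $O'\sim\mathrm{Bin}(np,q_0)$, and keep $\min(O,O')$ observed cells chosen uniformly. Run the estimator with $q_0$ and $\eta/2$.

Given $O$, the retained mask can be coupled to an i.i.d. Bernoulli($q_0$) mask so that they agree whenever $O'\le O$. By Chernoff's bound, $q_0\ge q/4$ and $O'\le O$ except with probability $2e^{-npq/12}$. If this probability exceeds $\eta/2$, then $\varepsilon(\alpha,\eta)\ge c$ for all $\alpha$ and the theorem is trivial. Hence Theorem 1 also holds without knowledge of $\delta$.

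### 3.4 Lower Bound

We use the following form of Fano's inequality.

**Lemma 3.6** *Let $\omega$ be uniform on $\{1,\dots,A\}^J$, where $A\ge2$ and $J\ge1$, and let the data have law $P_\omega$. Suppose that $\mathbb E_\omega\mathrm{KL}(P_\omega\|Q)\le J\log(A)/16$ for some law $Q$. Then every estimator of $\omega$ is wrong in more than $J/4$ coordinates with probability at least $1/200$.*

*Proof:* Put $y=J\log(A)/8>0.08$, and write $\mathrm{kl}$ for the binary relative entropy. We have $\mathrm{kl}(3/4,1/A)\ge\log(A)/8$. For $A=2$ this is a direct calculation, and for $A\ge3$ it follows from $\mathrm{kl}(3/4,1/A)\ge\frac34\log A-0.57$.

If the data are drawn from $Q$ independently of $\omega$, the number of correct coordinates is $\mathrm{Bin}(J,1/A)$. By Chernoff's bound, it reaches $3J/4$ with probability at most $e^{-y}$. If this event had probability above $0.995$ in the true experiment, data processing would give $y/2\ge0.995y-0.032$. This contradicts $y>0.08$. ∎

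**Theorem 2** *Let $n\ge1$, $p\ge2$, $q\in(0,1]$ and $\alpha\in[p^{-2},1]$. For every estimator $\tilde S$, possibly randomized, there is a $\Sigma\in\mathcal C_p$ with $\Sigma\succeq I/2$ for which the following holds under $X\sim N(0,\Sigma)$. With probability at least $1/200$, at least $\alpha p^2/72$ entries of $\tilde S-\Sigma$ have absolute value at least $c\,\varepsilon(\alpha)$. On this event, $\|\tilde S-\Sigma\|_{[\alpha]}\ge c\,\varepsilon(\alpha)/72$.*

*Proof:* Set
$$p_1=\lfloor p/2\rfloor,\qquad B=\min(\lfloor1/\alpha\rfloor,p_1),\qquad\kappa=p_1/B,\qquad\Lambda=\log(2B).$$
Then $\Lambda\ge c\log(e/\alpha)$ and $p_1\kappa\ge\alpha p^2/9$. Also, either $\kappa\le\alpha p$ or $\kappa=1$.

We use factor models
$$X_j=\langle\theta_j,W\rangle/\sqrt2+(1-\|\theta_j\|_2^2/2)^{1/2}\xi_j,\qquad\|\theta_j\|_2\le1,$$
where $W$ and $\xi$ are independent standard normal vectors. Their covariance matrices lie in $\mathcal C_p$, dominate $I/2$, and have off-diagonal entries $\langle\theta_j,\theta_l\rangle/2$.

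Call the first $p_1$ variables *anchors* and the next $p_1$ *responses*. Unspecified loadings are zero. In both constructions below, the response loadings encode $\omega$ over an alphabet of size $2B$, and $\Sigma_\omega$ is the resulting covariance. Setting all response loadings to zero defines $\Sigma_0$ and the reference law $Q$ of the observed data.

*First construction.* Take an integer $g\in[1,\kappa]$ and $\tau>0$ with $g\tau^2\le1$. Use $g$ groups of $B$ factors. Give each factor $a=\lfloor\kappa/g\rfloor$ anchors, whose loading is the corresponding unit vector. Each response chooses one factor in each group and has loading $\pm\tau$ on it. Thus $J=gp_1$.

Distinct responses satisfy $\mathbb E_\omega\langle\theta_j,\theta_l\rangle^2=g\tau^4/B$. Hence
$$\mathbb E_\omega\|\Sigma_\omega-\Sigma_0\|_F^2\le\tfrac14\big(2p_1ga\tau^2+p_1^2g\tau^4/B\big)\le p_1\kappa\tau^2.$$
For covariance matrices $\Sigma,\Sigma'\succeq I/2$ with difference $\Delta$, the sum of the two Gaussian divergences is $\frac12\operatorname{tr}(\Sigma^{-1}\Delta\Sigma'^{-1}\Delta)\le2\|\Delta\|_F^2$. Apply this to the observed principal submatrix of each sample. The diagonal of $\Sigma_\omega-\Sigma_0$ is zero, and every other entry is retained with probability $q^2$. Therefore
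$$\mathbb E_\omega\mathrm{KL}(P_\omega\|Q)\le2nq^2p_1\kappa\tau^2.$$

Put $\gamma=(nq^2\kappa/\Lambda)^{1/2}$ and choose
$$g=\lfloor\min\{\max(\gamma,1),\kappa\}\rfloor,\qquad\tau^2=\min\{1/g,\ g/(32\gamma^2)\}.$$
Then Lemma 3.6 applies. If $\gamma\le1$, then $\tau^2\ge1/32$. If $\gamma>1$, then $\min(\gamma,\kappa)/2\le g\le\gamma$. In both cases,
$$\tau^2\ge\frac1{64}\min\left\{1,\ \frac\Lambda{nq^2},\ \Big(\frac\Lambda{\kappa nq^2}\Big)^{1/2}\right\}.\tag{15}$$
This remains true with $\alpha p$ in place of $\kappa$: either $\kappa\le\alpha p$, or $\kappa=1$ and the third term is redundant.

Each changed coordinate of $\omega$ changes $2a$ anchor–response entries of $\Sigma_\omega$ by at least $\tau/2$, and different coordinates affect different entries. More than $J/4$ changes therefore affect at least $agp_1/2\ge p_1\kappa/4$ entries.

*Second construction.* Use one factor, and give every anchor loading 1. Form $J=\lfloor\kappa\rfloor$ disjoint groups of $B$ responses. In each group, one response has loading $\pm\tau$, where
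$$\tau^2=\min\{1,\Lambda/(8nq)\}.\tag{16}$$
Revealing $W$ can only increase the divergence. Given $W$, the variables are independent. Each observed response with nonzero loading contributes an average divergence of $-\frac12\log(1-\tau^2/2)\le\tau^2/2$. Thus $\mathrm{KL}(P_\omega\|Q)\le nqJ\tau^2/2\le J\Lambda/16$, and Lemma 3.6 applies. More than $J/4$ changes in $\omega$ change at least $2p_1J/4\ge p_1\kappa/4$ entries by at least $\tau/2$.

*Conclusion.* In either construction, let $\hat\omega$ minimize the number of entries where $|\tilde S-\Sigma_{\hat\omega}|\ge\tau/4$. With probability at least $1/200$, the matrices $\Sigma_{\hat\omega}$ and $\Sigma_\omega$ differ by at least $\tau/2$ in at least $\alpha p^2/36$ entries. At each such entry, $\tilde S$ is at distance at least $\tau/4$ from one of the two matrices. By the choice of $\hat\omega$, at least $\alpha p^2/72$ entries then satisfy $|\tilde S-\Sigma_\omega|\ge\tau/4$.

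This probability bound holds on average over $\omega$, and hence for some $\omega$. By (15) and (16), the larger of the two values of $\tau$ is at least $c\,\varepsilon(\alpha)$. The last assertion follows from (1). ∎

### 3.5 Entrywise Norms and the Plug-in CLIME Estimator

Let $|D|_r=(p^{-2}\sum_{j,l}|D_{jl}|^r)^{1/r}$. We call a rate *minimax* if $\hat S$ attains it with any fixed probability $1-\eta$, while every estimator incurs it with probability at least $1/200$ for some $\Sigma$. Constants here may depend on $r$ and $\eta$.

**Theorem 3** *For $1\le r<4$, the minimax rate in $|\cdot|_r$ is*
$$\varepsilon(1)=\min\Big\{1,\ (nq^2)^{-1/2},\ \max\big[(pnq^2)^{-1/4},(nq)^{-1/2}\big]\Big\}.$$
*For $4<r<\infty$ and $\log(ep)\le nq^2\le p$, it is*
$$\frac1{\sqrt{nq}}+p^{-1/r}\left(\frac{\log(ep/(nq^2))}{nq^2}\right)^{1/2-1/r}.$$

*Proof:* The $a$-th largest absolute entry of $D$ is at most $\|D\|_{[a/p^2]}$, and $\varepsilon(\alpha)$ is nonincreasing. Theorem 1 therefore gives
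$$|\hat S-\Sigma|_r^r\lesssim p^{-2}\sum_{a=1}^{p^2}\varepsilon(a/p^2)^r\le\int_0^1\varepsilon(\alpha)^r\,d\alpha.\tag{17}$$
Theorem 2 gives a lower bound of order $\alpha^{1/r}\varepsilon(\alpha)$ on the loss, for each $\alpha\in[p^{-2},1]$.

For $r<4$, insert $\varepsilon(\alpha)\le\varepsilon(1)\alpha^{-1/4}\sqrt{\log(e/\alpha)}$ in (17), and take $\alpha=1$ in the lower bound.

For $r>4$, put $\Lambda=\log(ep/(nq^2))$ and $\alpha_0=nq^2/(p\Lambda)\in[1/p,1]$. Then $\Lambda\le\log(e/\alpha_0)\le2\Lambda$ and $\varepsilon(\alpha_0)\ge\sqrt{\Lambda/(nq^2)}$. The lower bounds at $\alpha=1$ and $\alpha=\alpha_0$ give the two claimed terms. In (17), use the second term of (2) for $\alpha\le\alpha_0$ and the third term for $\alpha>\alpha_0$. Since $r/4>1$, integration gives
$$\int_0^1\varepsilon(\alpha)^r\,d\alpha\lesssim\alpha_0\Big(\frac\Lambda{nq^2}\Big)^{r/2}+(nq)^{-r/2},$$
which matches. ∎

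At $r=4$, the sum in (17) is at most $C\log(p)\max_\alpha\alpha\,\varepsilon(\alpha)^4$. The rate is thus determined there up to a factor $\log^{1/4}p$.

The precision matrix guarantees of [16] carry over. Suppose that $\Omega=\Sigma^{-1}$ exists, and let $\|\Omega\|_{L_1}$ be its largest absolute column sum. If $\lambda\ge\|\Omega\|_{L_1}\|\hat S-\Sigma\|_\infty$, the CLIME estimate computed from $\hat S$ satisfies $\|\hat\Omega-\Omega\|_\infty\le4\|\Omega\|_{L_1}\lambda$ ([3]; see [16, Theorem 3]). By (14), $\lambda$ can have the same order as in [16], and here the input $\hat S$ is always positive semi-definite. We do not claim a faster rate for $\Omega$.

## 4 Comparison of Rates

**Pairwise estimators.** The improvement requires a change of estimator. At $\Sigma=I$, given $K\ge2$ joint observations, Kendall's tau and Spearman's rho have variances $\frac{2(2K+5)}{9K(K-1)}$ and $\frac1{K-1}$. The sine transformations in [16] do not decrease their absolute values. If $nq^2\ge2$, then $2\le K\le8nq^2$ with probability at least $3/8$. Every off-diagonal DoPinG entry therefore has mean squared error at least $c/(nq^2)$. For $p\ge n$, the optimal squared rate is $1/(nq)$.

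**Largest and mean squared error together.** Bounds on these two losses yield only
$$\|D\|_{[\alpha]}\le\min\{\|D\|_\infty,\ \alpha^{-1/2}|D|_2\},\qquad|D|_3\le|D|_2^{2/3}\|D\|_\infty^{1/3}.$$
Take $p=n$ and $q=n^{-1/2}$, so that a pair is observed once on average. The optimal largest error is of order 1, and the optimal root mean squared error is of order $n^{-1/4}$. The table compares their consequences with Theorems 1 and 3.

| Quantity | From the two optimal endpoint rates | This paper |
|---|---|---|
| Average of the largest $n^{3/2}$ errors | $O(1)$ | $\Theta(n^{-1/8}\log^{1/4}n)$ |
| Entrywise $\ell_3$ error | $O(n^{-1/6})$ | $\Theta(n^{-1/4})$ |
| Number of errors above a fixed level | $O(n^{3/2})$ in total | $O(\log n)$ in every row |

## 5 Conclusions

We have extended the bound of [16] on the largest error to sharp bounds on the whole ordered sequence of entrywise errors, in the same model. The effective sample size $n(1-\delta)^2$ is unavoidable for the worst entries. For all but $n/\log p$ entries in each row, it can be replaced by $n(1-\delta)$.

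Two questions remain open. The first is the exact logarithmic factor at $r=4$. The second is computational, since our estimator searches exhaustively over signed averages and sets of representatives. The problem includes clustering variables from incomplete observations, whose computational thresholds are studied in [6]. We do not know how much of the error profile is attainable in polynomial time.
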